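# Exact recovery of an unknown number of breaks in large dimensional factor models: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the number and the dates of all breaks in a large dimensional factor model can be estimated without error. We attach an explicit index $\pi_\kappa$ to each break and give a three-step procedure whose probability of making any mistake is at most a constant times $\sum_\kappa\pi_\kappa$, plus a remainder that vanishes under weak dependence. The number of breaks may diverge, regimes may have logarithmic length, breaks may be small, and factors may be weak, emerge or disappear. In the Gaussian model we prove a lower bound for all estimators. It has the same order when adjacent regimes have comparable lengths or all factors are strong. For example, consider $m$ breaks that move the loading space by $\delta$ in $d$ directions and are $\ell\gtrsim\ln T$ periods apart. They can be recovered exactly if and only if $m\{\delta^{-2}+N/(\ell\delta^4)\}^{d/2}\to0$.

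*JEL classification:* C13, C33, C38

*Keywords:* Break point; Exact recovery; Factor model; Minimax lower bound; Weak factor

## 1. Introduction

Factor models summarize a panel of $N$ series, observed over $T$ periods, by a few latent variables. They have been a standard tool in macroeconomics and finance since Stock and Watson (2002) and Bai and Ng (2002). Over a long sample the loadings are unlikely to stay constant, and one needs to know how often and when they changed. A wide cross section helps, because it can identify a common break date exactly. Bai (2010) showed this for breaks in means.

Results on dating breaks in loadings fall into two groups. The first locates the breaks approximately. Baltagi et al. (2021) obtain errors of order $O_P(1)$, and Barigozzi et al. (2018, 2025) obtain slowly diverging errors. Gurdogan and Menz (2026) give a sharp pathwise condition for consistency of the quasi-maximum likelihood (QML) estimator of one break fraction.

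The second group shows that the estimated dates equal the true ones with probability approaching one. We call this *exact recovery*. Ma and Su (2018, MS hereafter) obtain it for an unknown number of large breaks and a constant number of strong factors; see also Ma and Tu (2023). Bai et al. (2020) allow a single break to be small. Duan et al. (2023) allow a single large break to change the number of factors. Duan et al. (2026, DBH hereafter) extend this to a fixed number of large breaks between regimes of length proportional to $T$.

All these conditions for exact recovery are sufficient ones. Sharp boundaries are available for mean breaks (arXiv:2612.49789), but we know of none for breaks in loadings. We show that

$$
\Pr(\text{the number of breaks or some date is wrong})\le C\sum_{\kappa=1}^m\pi_\kappa+o(1),
$$

where $\pi_\kappa$ is an explicit function of the loadings and regime lengths on the two sides of break $\kappa$. We also show that this order cannot be improved in the cases described in the abstract.

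The procedure follows the architecture of MS: estimate on subintervals, find the intervals that contain a break, and search within them. Each step has to be replaced, for three reasons.

First, near the threshold a break can be much smaller than the error in the principal component estimates of the loadings. We therefore compress the panel with one set of observations and estimate second moments with another. Second, the number of factors cannot be estimated when their strengths are unrestricted. We compare regularized second moments multiplicatively, which needs no such estimate. Third, dating errors are caused by an unusually small factor realization next to the break. This event has polynomially small probability, which must be evaluated up to a constant when there are many breaks.

Several ingredients are borrowed. Determinant bounds for classifying between known low-rank Gaussian laws appear in Nokleby et al. (2015) and Huang et al. (2016). The discount $x^2/(x+N/\ell)$ in our index is a matrix version of the signal-to-noise ratio for Gaussian mixtures in Ndaoud (2022). Giving priority to short windows follows Baranowski et al. (2019). Our covariance estimator has the form of probabilistic principal components (Tipping and Bishop, 1999), and ridge regularization is used for break estimation by Gurdogan and Menz (2026). Dependence is handled by blocking, as in Yu (1994).

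Our results go beyond those of MS and DBH in four respects. First, the condition for exact recovery is necessary as well as sufficient. Second, neither the factors nor the breaks need be pervasive. Third, regimes may have logarithmic length, whereas Assumption A6 of MS makes them grow like a power of $T$. Fourth, we find how fast the number of breaks may grow. The stochastic assumptions are not nested with theirs: we use mixing, a spectral norm bound and a density condition in place of their moment and uniform convergence conditions.

Section 2 introduces the model, the index and the procedure. Section 3 gives the upper and lower bounds. Section 4 evaluates the index and discusses tuning, and Section 5 concludes. The appendix contains the proofs.

## 2. The factor model and estimation procedure

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mu_i(\cdot)$ for the $i$th largest eigenvalue, and $\mathbb I$ for an identity matrix. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $P_A$ is the orthogonal projector on the column space of $A$. Scalar functions act on symmetric matrices through their eigenvalues.

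Positive constants $c,C$ may change from line to line. They depend only on the constants $R$, $M$ and $K$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1. The factor model

Let $1=t_0<t_1<\dots<t_{m+1}=T+1$, and let $I_\kappa=\{t_\kappa,\dots,t_{\kappa+1}-1\}$. We observe

$$
X_t=\Lambda_\kappa F_t+e_t,\qquad t\in I_\kappa,\quad\kappa=0,\dots,m. \tag{2.1}
$$

The loadings $\Lambda_\kappa$ are nonrandom $N\times R$ matrices, consecutive ones differ, and $R$ is fixed. Their ranks and singular values are unrestricted, so $R$ only bounds the number of factors in a regime. All other quantities may depend on $(N,T)$. The target is $\mathcal T=\{t_1,\dots,t_m\}$.

For break $\kappa$, put

$$
\bar\Lambda_\kappa=(\Lambda_{\kappa-1},\Lambda_\kappa),\qquad\Gamma_\kappa=\bar\Lambda_\kappa^\top\bar\Lambda_\kappa,\qquad\ell_\kappa=\min(|I_{\kappa-1}|,|I_\kappa|),
$$

and let $\ell_{\min}=\min_\kappa|I_\kappa|$. With $\phi_a(x)=x^2/(x+a)$, define

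$$
H_\kappa=\mathbb I+\phi_{N/\ell_\kappa}(\Gamma_\kappa). \tag{2.2}
$$

The function $\phi_{N/\ell_\kappa}$ discounts directions that are hard to learn from $\ell_\kappa$ observations.

Partition any $2R\times2R$ matrix $H\succeq\mathbb I$ into $R\times R$ blocks indexed by $-$ (before) and $+$ (after). Its Schur complements are

$$
G_+=H_{++}-H_{+-}H_{--}^{-1}H_{-+},\qquad G_-=H_{--}-H_{-+}H_{++}^{-1}H_{+-}.
$$

Both are $\succeq\mathbb I$. They measure the part of each regime's loadings that the other regime cannot reproduce. Let $G$ be the one with the larger determinant ($G_+$ in a tie), and let $\Delta=|\ln\det G_+-\ln\det G_-|$. Define

$$
\pi(H)=\det\Big(\mathbb I+\frac{G}{1+\Delta}\Big)^{-1/2},\qquad g(H)=\max\{\mu_1(G_-),\mu_1(G_+)\}. \tag{2.3}
$$

The *index* of break $\kappa$ is $\pi_\kappa=\pi(H_\kappa)$. We also write $g_\kappa=g(H_\kappa)$ and $\Pi=\sum_{\kappa=1}^m\pi_\kappa$.

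Since $G\succeq\mathbb I$, we have $\max\{g(H),e^\Delta\}\le\det G\le g(H)^R$ and

$$
2^{-R/2}(\det G)^{-1/2}\le\pi(H)\le(1+\Delta)^{R/2}(\det G)^{-1/2}\le C(\det G)^{-1/4}. \tag{2.4}
$$

In particular, $\pi_\kappa\to0$ if and only if $g_\kappa\to\infty$.

### 2.2. A three-step procedure

The tuning parameters are an integer $h_0$ and a constant $K$. For a set $B$ of dates, $X_B$, $F_B$ and $E_B$ are the matrices with columns $X_t$, $F_t$ and $e_t$, $t\in B$.

#### 2.2.1. Step I: Compressed second moments

For each scale $h\in\{h_0,2h_0,4h_0,\dots\}$, form the blocks $B_j=\{(j-1)h+1,\dots,jh\}$. A *window* is a union $B_{j-5}\cup\dots\cup B_{j+5}$ contained in $\{1,\dots,T\}$. Its *core* is $B_{j-1}\cup B_j\cup B_{j+1}$. The blocks $B_{j\pm2}$ and $B_{j\pm4}$ serve only as gaps.

In each window compute

$$
Z=(X_{B_{j-5}},X_{B_{j+5}}),\qquad A=\{Z^\top Z+(N+h)\mathbb I\}^{-1/2}Z^\top,
$$

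$$
S_\pm=h^{-1}AX_{B_{j\pm3}}X_{B_{j\pm3}}^\top A^\top .
$$

The matrix $A$ is $2h\times N$ and satisfies $\|A\|\le1$.

#### 2.2.2. Step II: Multiscale break detection

Let $D_\pm=\mu_1\{(\mathbb I+S_\mp)^{-1}(\mathbb I+S_\pm)\}$ and $D=\max(D_-,D_+)$. Flag the window if $D>K$.

Go through the flagged windows in order of increasing length, keeping each one that is disjoint from those already kept. Let $\hat m$ be the number kept, and let $\tilde t_1<\dots<\tilde t_{\hat m}$ be their first dates. Set $\tilde t_0=1$ and $\tilde t_{\hat m+1}=T+1$.

#### 2.2.3. Step III: Search for the break dates

For each $\kappa\le\hat m$, let $h$ be the largest scale not exceeding $\frac18\min(\tilde t_\kappa-\tilde t_{\kappa-1},\tilde t_{\kappa+1}-\tilde t_\kappa)$. Take the window of scale $h$ whose middle block contains $\tilde t_\kappa$. If there is no such window, set $\hat t_\kappa=\tilde t_\kappa$.

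Otherwise, obtain $\hat\Sigma_\pm$ from $S_\pm$ by raising every eigenvalue below $K$ to $K$. Label a date $t$ in the core *late* if

$$
Q_t=(AX_t)^\top(\hat\Sigma_-^{-1}-\hat\Sigma_+^{-1})AX_t>\tau,
$$

and *early* otherwise. We consider two cutoffs:

$$
\tau=K(\ln\det\hat\Sigma_+-\ln\det\hat\Sigma_-), \tag{2.5}
$$

$$
\tau=D^{1/3}\ \text{ if }D_+\ge D_-,\qquad\tau=-D^{1/3}\ \text{ otherwise}. \tag{2.6}
$$

The second is meant for heavy tails. Let $\hat t_\kappa$ be a date $s$ in the core that minimizes the number of late labels before $s$ plus the number of early labels from $s$ on. The estimator is $\hat{\mathcal T}=\{\hat t_1,\dots,\hat t_{\hat m}\}$.

## 3. Asymptotic theory

All bounds in this section hold for finite $N$ and $T$. Fix a constant $M\ge1$.

### 3.1. Theory for the compressed second moments

**Assumption A1.** $h_0\ge R$. For every interval $B$ of $h\ge h_0$ dates within a regime, and every nonrandom orthogonal projector $P$ on $\mathbb R^N$, with probability at least $1-\epsilon$,

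$$
M^{-1}\mathbb I\preceq h^{-1}F_BF_B^\top\preceq M\mathbb I,\qquad\|PE_B\|^2\le M\{\operatorname{rank}(P)+h\}.
$$

Let $\beta$ be the $\beta$-mixing coefficient at lag $h_0$. That is, $\beta$ is the maximum over $t$ of the total variation distance between the joint law of $(F_s,e_s)_{s\le t}$ and $(F_s,e_s)_{s>t+h_0}$ and the product of their laws. The remainder in our bounds is

$$
\rho=(T/h_0)(\epsilon+\beta).
$$

For $P=\mathbb I$, the error bound in A1 corresponds to Assumption A8(iv) of MS. It permits cross-sectional and serial correlation. Section 4.2 discusses the size of $\rho$.

Call a window *quiet* if it lies within one regime. Call it *admissible for $\kappa$* if it lies in $I_{\kappa-1}\cup I_\kappa$, its core contains $t_\kappa-1$ and $t_\kappa$, and $h>\ell_\kappa/440$. In either case, let $\Lambda_-$ and $\Lambda_+$ be the loadings to the left and right of the core, and put

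$$
L_\pm=A\Lambda_\pm,\qquad\Sigma_\pm=\mathbb I+L_\pm L_\pm^\top,\qquad H^A=\mathbb I+(L_-,L_+)^\top(L_-,L_+).
$$

**Proposition 3.1.** *Suppose that A1 holds, and let $M_1=7M^2$. For each quiet or admissible window, with probability at least $1-6\epsilon-4\beta$:*

*(i) $M_1^{-1}\Sigma_\pm\preceq\mathbb I+S_\pm\preceq M_1\Sigma_\pm$ and $\mu_{R+1}(S_\pm)\le3M$;*

*(ii) if the window is admissible for $\kappa$, then $H^A\succeq cH_\kappa$.*

**Remark 3.1.** Without compression, the noise in a second moment matrix has norm of order $1+N/h$. By (i), compression reduces it to a constant. By (ii), it retains the signal measured by $H_\kappa$.

### 3.2. Identifying the number of breaks

**Assumption A2.** $\ell_{\min}\ge220h_0$ and $K\ge50RM^4$.

**Proposition 3.2.** *Suppose that A1–A2 hold. There is a constant $g_0=g_0(R,M,K)$ such that, if every $g_\kappa\ge g_0$, then*

$$
\Pr\big(\hat m=m\text{ and }|\tilde t_\kappa-t_\kappa|\le\ell_\kappa/20\text{ for all }\kappa\big)\ge1-C\rho .
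$$

This includes the case $m=0$.

### 3.3. Estimation of the break dates

**Assumption A3.** Within each regime, $(F_t,e_t)$ is distributed as a stretch of a two-sided strictly stationary sequence.

**Assumption A4.** For every $t$, $F_t$ has a density bounded by $M\exp(-\|f\|^2/M)$, and $\mathbb E[\exp\{(v^\top e_t)^2/M\}\mid F_t]\le2$ for every unit vector $v$.

**Assumption A4\*.** For every $t$, $\mathbb E\|F_t\|^2\le M$ and $\|\mathbb Ee_te_t^\top\|\le M$. For every unit vector $v$, $v^\top F_t$ has a density bounded by $M$.

Factors and errors need not be independent, and the error distribution may change at a break. The next proposition is our main result.

**Proposition 3.3.** *Suppose that A1–A3 hold.*

*(i) Under A4, with cutoff (2.5),*

$$
\Pr(\hat{\mathcal T}\ne\mathcal T)\le C\sum_{\kappa=1}^m\pi_\kappa+C\rho .
$$

*(ii) Under A4\*, with cutoff (2.6),*

$$
\Pr(\hat{\mathcal T}\ne\mathcal T)\le C\sum_{\kappa=1}^mg_\kappa^{-1/3}+C\rho .
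$$

*Without A3, both bounds hold with the sums multiplied by $\ln T$.*

**Remark 3.2.** If $\rho\to0$, part (i) gives exact recovery whenever $\Pi\to0$. If $m$ is bounded, part (ii) gives it under the same condition on the loadings, with A4 replaced by A4\*.

### 3.4. Lower bounds

The *Gaussian model* is (2.1) with all entries of $F_t$ and $e_t$ independent standard normal. Fix any reference configuration $(t_\kappa,\Lambda_\kappa)$. We consider two classes of configurations $(t'_\kappa,\Lambda'_\kappa)$ with the same $m$ and with $t'_\kappa\in\{t_\kappa,t_\kappa+1\}$ for $\kappa=1,\dots,m$.

In the class $\mathcal N_0$, the loadings are the reference loadings. In the larger class $\mathcal N$, their orientation is unknown, and we require only that for each $\kappa$

$$
(1-\eta_\kappa)\Gamma\preceq\Gamma'_\kappa\preceq(1+\eta_\kappa)\Gamma,\qquad\eta_\kappa=\tfrac12(1+N/\ell_\kappa)^{-1/2}. \tag{3.1}
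$$

Here $\Gamma$ is either $\Gamma_\kappa$ or its block-diagonal part $\Gamma_\kappa^\circ$. Members of $\mathcal N$ have essentially the reference factor strengths. By Lemma A.2, their indices satisfy $\pi'_\kappa\le C\pi_\kappa$.

The lower bound keeps track of both regime lengths. Define

$$
\Xi_\kappa=\operatorname{diag}\Big(\frac{N}{|I_{\kappa-1}|}\mathbb I_R,\frac{N}{|I_\kappa|}\mathbb I_R\Big),\qquad H^*_\kappa=\mathbb I+\Gamma_\kappa(\Gamma_\kappa+\Xi_\kappa)^{-1}\Gamma_\kappa .
$$

Then $H_\kappa\preceq H_\kappa^*\preceq\mathbb I+\Gamma_\kappa$, and $H_\kappa^*=H_\kappa$ if the two lengths are equal.

**Proposition 3.4.** *In the Gaussian model with $T\ge2$, there is $C_0=C_0(R)$ such that, if $\ell_{\min}\ge C_0\ln T$, every estimator $\check{\mathcal T}$ satisfies*

*(i) $\displaystyle\inf_{\mathcal N_0}\Pr(\check{\mathcal T}=\mathcal T)\le\exp\Big\{-c\sum_\kappa\pi(\mathbb I+\Gamma_\kappa)\Big\}$;*

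*(ii) $\displaystyle\inf_{\mathcal N}\Pr(\check{\mathcal T}=\mathcal T)\le\exp\Big\{-c\sum_\kappa\pi(H_\kappa^*)\Big\}+C/T$.*

**Assumption A5.** $H_\kappa^*\preceq MH_\kappa$ for all $\kappa$.

This holds, for suitable $M$, if each break satisfies one of the following conditions.

- (a) The two adjacent regimes have lengths of the same order.
- (b) All eigenvalues of $\Lambda_{\kappa-1}^\top\Lambda_{\kappa-1}$ and $\Lambda_\kappa^\top\Lambda_\kappa$ are of order $N$, as in MS.
- (c) Either $\ell_\kappa\ge cN$, or every nonzero eigenvalue of $\Gamma_\kappa$ is at least $cN/\ell_\kappa$.

Indeed, (c) gives $\mathbb I+\Gamma_\kappa\preceq CH_\kappa$, while (a) and (b) give $\Gamma_\kappa+(N/\ell_\kappa)\mathbb I\preceq C(\Gamma_\kappa+\Xi_\kappa)$. For (b) with $I_\kappa$ the shorter regime, use $N\|u_-\|^2\le C(u^\top\Gamma_\kappa u+N\|u_+\|^2)$. The other case is symmetric.

**Proposition 3.5.** *In the Gaussian model, suppose that the reference configuration satisfies A5 and $\ell_{\min}\ge C_0\ln T$, with $C_0=C_0(R)$ large enough. Then*

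$$
c\min(1,\Pi)-\frac CT\ \le\ \inf_{\check{\mathcal T}}\sup_{\mathcal N}\Pr(\check{\mathcal T}\ne\mathcal T)\ \le\ C\min(1,\Pi)+\frac CT .
$$

*Hence, as $T\to\infty$, exact recovery over $\mathcal N$ is possible if and only if $\Pi\to0$. In that case the procedure of Section 2.2 achieves it.*

**Remark 3.3.** Regimes of length $o(\ln T)$ cannot be allowed in general. Take the Gaussian model with $R=1$ and $N\ge2$. Let all loadings equal one, except on $\{s,\dots,s+\ell-1\}$, where they vanish. Here $\ell\le T/6$ and $T/3<s\le2T/3$. Then $\Pi\le C(\ln N/N)^{1/2}$.

The likelihood ratio with respect to the model without breaks is at most $(1+N)^{\ell/2}$, and the events $\check{\mathcal T}=\{s,s+\ell\}$ are disjoint. So for some $s$ the probability of success is at most $(1+N)^{\ell/2}/\lfloor T/3\rfloor$. If $\ell=o(\ln T)$ and $N\to\infty$ slowly enough, this tends to zero although $\Pi\to0$.

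## 4. Practical issues

### 4.1. Evaluation of the index

We evaluate $\pi_\kappa$ for three types of break. Write $\phi=\phi_{N/\ell_\kappa}$.

**Shifts of the loading space.** Suppose that all eigenvalues of $\Lambda_{\kappa-1}^\top\Lambda_{\kappa-1}$ and $\Lambda_\kappa^\top\Lambda_\kappa$ are of a common order $\gamma$, which may be much smaller than $N$. Let $\delta_1,\dots,\delta_R$ be the singular values of $\Psi=(\mathbb I-P_{\Lambda_{\kappa-1}})\Lambda_\kappa$.

The matrix $\bar\Lambda_\kappa$ equals $(\Lambda_{\kappa-1},\Psi)$ times a bounded matrix with bounded inverse. Hence $\det H_\kappa\asymp\{1+\phi(\gamma)\}^R\prod_i\{1+\phi(\delta_i^2)\}$. By Jensen's inequality and $\|\Gamma_\kappa\|\le C\gamma$, both diagonal blocks of $H_\kappa$ have all eigenvalues of order $1+\phi(\gamma)$. Thus $\Delta$ is bounded and

$$
\pi_\kappa\asymp\prod_{i=1}^R\Big(1+\frac{\delta_i^4}{\delta_i^2+N/\ell_\kappa}\Big)^{-1/2}.
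$$

Suppose that the regimes have lengths of order $\ell$, and that at each break $d\ge1$ of the $\delta_i$ are of order $\delta$ and the rest vanish. Then $\Pi\to0$ is equivalent to

$$
m\Big(\frac1{\delta^2}+\frac N{\ell\delta^4}\Big)^{d/2}\to0 .
$$

For bounded $m$, this says $\delta^2/(1+\sqrt{N/\ell})\to\infty$. By comparison, MS and DBH work with breaks of squared size of order $N$. For $\delta^2\asymp N$, the condition is $m=o(N^{d/2})$.

**Emerging or disappearing factors.** Let $\Lambda_{\kappa-1}=(\Lambda,0)$ and $\Lambda_\kappa=(\Lambda,\Psi)$, or the reverse. Suppose that $\Psi^\top\Lambda=0$ and that the $d$ eigenvalues of $\Psi^\top\Psi$ are of order $\gamma$. The persisting factors contribute eigenvalues in $[1,2]$ to $G_\pm$, and the others contribute $\mathbb I+\phi(\Psi^\top\Psi)$ on one side only. If $x=\phi(\gamma)\ge2$, then

$$
\pi_\kappa\asymp(\ln x/x)^{d/2}.
$$

When $\gamma\asymp N$, the condition for $m$ such breaks is $m=o\{(N/\ln N)^{d/2}\}$.

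**Bounded rotations.** Let $\Lambda_\kappa=\Lambda_{\kappa-1}B$ with $\|B\|+\|B^{-1}\|\le C$. The vectors with blocks $(-Bv,v)$ lie in the kernel of $\Gamma_\kappa$, so both Schur complements of $\mathbb I+\Gamma_\kappa$ are bounded. By Proposition 3.4(i), exact recovery is impossible even with known loadings.

Assumptions A5 and A7 of MS do not exclude $\Lambda_\kappa=2\Lambda_{\kappa-1}$, so their exact recovery result needs a further restriction that rules out such breaks. DBH count these breaks and date them to within $O_P(1)$, which we do not attempt.

### 4.2. Choice of the tuning parameters

The constant $K$ requires only upper bounds on $R$ and $M$. The scale $h_0$ should make $\rho$ small.

In the Gaussian model, $\beta=0$ and $\epsilon\le Ce^{-ch_0}$, so a multiple of $\ln T$ suffices. If the factors and errors are independent stable Gaussian autoregressions, as in the simulations of MS, standard bounds give the same order for $\epsilon$, together with $\beta\le CNe^{-ch_0}$. A multiple of $\ln(NT)$ then suffices. If the regimes are proportional to $T$, one may take $h_0\asymp T$, and only $\epsilon+\beta\to0$ is needed.

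A small $h_0$ does not affect the leading term in Proposition 3.3, because the scale adapts to each $\ell_\kappa$. The numerical constants in A2 have not been optimized.

## 5. Conclusion

Exact recovery of all breaks in a large factor model is governed by the sum of the indices (2.3). One procedure attains this order without knowing the number of breaks, their types, or the number and strengths of the factors. The upper and lower bounds may differ when A5 fails, which requires both very unequal adjacent regimes and weak directions in the loadings. We leave that case, and the finite-sample calibration of the procedure, open.

## Mathematical appendix

Besides standard properties of the Kullback–Leibler divergence $\mathrm{KL}$, we use two published results.

**(F1)** Let $p\ge q$ and $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt p$ (Vershynin, 2012, Corollary 5.35).

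**(F2)** If $\omega_1,\omega_2,\dots$ is nonnegative and strictly stationary, then $\Pr(\sup_kk^{-1}\sum_{i\le k}\omega_i>x)\le\mathbb E\omega_1/x$ for $x>0$ (Wiener, 1939).

## Appendix A. Proofs of the propositions in Section 3

### A.1. Properties of the index

By treating $x\le1$ and $x\ge1$ separately, we obtain, for $C_1\ge1$,

$$
1+b\le C_1(1+a)\quad\Longrightarrow\quad1+\phi_a(x)\le2C_1\{1+\phi_b(x)\}\ \text{ for all }x\ge0. \tag{A.1}
$$

For $\Gamma\succeq0$, $a>0$ and a vector $u$, put $y=(\Gamma+a\mathbb I)^{-1}\Gamma u$ and $s=\{u^\top\phi_a(\Gamma)u\}^{1/2}$. Then

$$
s^2=y^\top\Gamma u=y^\top\Gamma y+a\|y\|^2,\qquad\|y\|\le\|u\|,\qquad\|\Gamma^{1/2}u\|\le s+\sqrt a\,\|u\|. \tag{A.2}
$$

The last inequality follows from $x\le\phi_a(x)+a$. We also use the variational formula

$$
v^\top G_\pm v=\min\{u^\top Hu:u_\pm=v\}. \tag{A.3}
$$

**Lemma A.1.** *Let $H,H'\succeq\mathbb I$ and $0<c_0\le1$. Suppose that $\mu_i(G'_\pm)\ge c_0\mu_i(G_\pm)$ for all $i$ and both signs. Then $g(H')\ge c_0g(H)$ and $\pi(H')\le C\pi(H)$, where $C=C(R,c_0)$. The hypothesis holds if $H'\succeq c_0H$.*

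*Proof.* The last claim follows from (A.3), and the claim about $g$ is immediate. By symmetry assume $G=G_+$. Define $r\ge0$ by $\det G'=c_0^Re^r\det G$. If $G'=G'_+$, then $\Delta'\le r+\Delta$. If $G'=G'_-$, then $\Delta'\le r$.

If $G'=G_+'$ and $r\le1+\Delta$, then $1+\Delta'\le2(1+\Delta)$. Comparing eigenvalues gives $\pi(H')\le(2/c_0)^{R/2}\pi(H)$. In every other case $\Delta'\le2r$, and (2.4) gives

$$
\pi(H')\le(1+2r)^{R/2}e^{-r/2}c_0^{-R/2}(\det G)^{-1/2}\le C\pi(H).\qquad\blacksquare
$$

**Lemma A.2.** *If $\ell_{\min}\ge2$, every member of $\mathcal N$ satisfies $\pi'_\kappa\le C\pi_\kappa$.*

*Proof.* Let $\Gamma$ be as in (3.1) and $a=1+N/\ell_\kappa$. Take $y,s$ as in (A.2), and let $s'^2=u^\top\phi_a(\Gamma_\kappa')u$. By (3.1) and (A.2),

$$
y^\top\Gamma'_\kappa u\ge s^2-\eta_\kappa\|\Gamma^{1/2}y\|\|\Gamma^{1/2}u\|\ge s(s-\|u\|)/2 .
$$

By the Cauchy–Schwarz inequality,

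$$
y^\top\Gamma'_\kappa u\le\{y^\top(\Gamma'_\kappa+a\mathbb I)y\}^{1/2}s'\le\sqrt{3/2}\,ss'.
$$

Hence $s\le\sqrt6s'+\|u\|$. Since $\ell'_\kappa\ge\ell_\kappa/2$, (A.1) gives $H'_\kappa\succeq c\{\mathbb I+\phi(\Gamma)\}$, where $\phi=\phi_{N/\ell_\kappa}$. If $\Gamma=\Gamma_\kappa$, Lemma A.1 finishes the proof.

If $\Gamma=\Gamma_\kappa^\circ$, the Schur complements of $\mathbb I+\phi(\Gamma)$ are $\mathbb I+\phi(\Gamma_{\kappa,\pm\pm})$. Let $G_\pm$ be those of $H_\kappa$, and let $\lambda=\mu_i(\Gamma_{\kappa,++})$. By Lemma A.1 and symmetry, it suffices to prove $\mu_i(G_+)\le64\{1+\phi(\lambda)\}$.

For $v$ in a subspace of dimension $R-i+1$, the vector $u$ with blocks $(0,v)$ satisfies $u^\top\Gamma_\kappa u\le\lambda\|v\|^2$. Let $P$ be the spectral projector of $\Gamma_\kappa$ for $[0,4\lambda]$. Then $\|u-Pu\|\le\|v\|/2$, so $\bar v=(Pu)_+$ satisfies $\|\bar v\|\ge\|v\|/2$. By (A.3),

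$$
\bar v^\top G_+\bar v\le\{1+\phi(4\lambda)\}\|v\|^2\le64\{1+\phi(\lambda)\}\|\bar v\|^2 .
$$

The vectors $\bar v$ form a subspace of dimension $R-i+1$, so the Courant–Fischer theorem gives the claim. ∎

### A.2. Proof of Proposition 3.1

The four blocks $B_{j\pm5},B_{j\pm3}$ and the core are separated by gaps of $h\ge h_0$ dates. Let $\Pr^*$ be the law under which these five pieces of $(F_t,e_t)$ are independent, with their original marginal laws. Applying the definition of $\beta$ four times shows that

$$
|\Pr(\mathcal E)-{\Pr}^*(\mathcal E)|\le4\beta \tag{A.4}
$$

for every event $\mathcal E$ determined by these pieces.

Write $\bar\Lambda=(\Lambda_-,\Lambda_+)$. Let $\mathcal G$ be the event that the inequalities of A1 hold

- on $B_{j\pm5}$, with $P=\mathbb I$ and with $P=P_{\bar\Lambda}$;
- on $B_{j\pm3}$, with $P=P_Z$.

Under $\Pr^*$, the matrix $Z$ is independent of the blocks $B_{j\pm3}$, so $\Pr^*(\mathcal G)\ge1-6\epsilon$. The event $\mathcal G$ does not involve the core. We show that (i) and (ii) hold on $\mathcal G$.

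(i) Let $B=B_{j\pm3}$. We have $AX_B=L_\pm F_B+AE_B$. Since $A=AP_Z$ and $\operatorname{rank}(P_Z)\le2h$, we also have $\|AE_B\|^2\le3Mh$. As $L_\pm F_B$ has rank at most $R$, this gives $\mu_{R+1}(S_\pm)\le3M$. The inequality $(U+V)(U+V)^\top\preceq2UU^\top+2VV^\top$ yields

$$
S_\pm\preceq2ML_\pm L_\pm^\top+6M\mathbb I,\qquad M^{-1}L_\pm L_\pm^\top\preceq2S_\pm+6M\mathbb I,
$$

and (i) follows.

(ii) Write $Z=\bar\Lambda\Phi+E$, where $\Phi=\operatorname{diag}(F_{B_{j-5}},F_{B_{j+5}})$. On $\mathcal G$,

$$
\Phi\Phi^\top\succeq(h/M)\mathbb I,\qquad\|E\|^2\le2M(N+h),\qquad\|P_{\bar\Lambda}E\|^2\le6Mh .
$$

Fix $u\in\mathbb R^{2R}$. Take $y,s$ from (A.2) with $\Gamma=\Gamma_\kappa$ and $a=1+N/h$. Put $w=\Phi^\top(\Phi\Phi^\top)^{-1}y$, so that $Zw=\bar\Lambda y+Ew$ and $\|w\|^2\le M\|y\|^2/h$. With $\Omega=Z^\top Z+(N+h)\mathbb I$,

$$
w^\top\Omega w\le2y^\top\Gamma y+(4M+1)(N+h)\|w\|^2\le5M^2s^2 .
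$$

By (A.2), $\|y\|\|\Gamma^{1/2}u\|\le2s\|u\|$. Therefore

$$
w^\top Z^\top\bar\Lambda u\ge s^2-\sqrt6M\|y\|\|\Gamma^{1/2}u\|\ge s^2-5Ms\|u\| .
$$

The left side equals $(\Omega^{1/2}w)^\top A\bar\Lambda u$, which is at most $\sqrt5Ms\|A\bar\Lambda u\|$. Hence

$$
s^2\le30M^2(\|A\bar\Lambda u\|^2+\|u\|^2)=30M^2u^\top H^Au .
$$

Since $u$ is arbitrary and $h>\ell_\kappa/440$, (A.1) gives (ii). ∎

### A.3. Proof of Proposition 3.2

There are at most $2T/h_0$ windows. With probability at least $1-C\rho$, the conclusions of Proposition 3.1 therefore hold for all quiet and admissible windows. We work on this event.

In a quiet window $\Sigma_-=\Sigma_+$, so $D\le M_1^2<K$ and the window is not flagged.

In an admissible window, the Woodbury identity shows that the Schur complements of $H^A$ are

$$
G_\pm^A=\mathbb I+L_\pm^\top\Sigma_\mp^{-1}L_\pm . \tag{A.5}
$$

The matrix $\Sigma_\mp^{-1/2}\Sigma_\pm\Sigma_\mp^{-1/2}$ equals $\Sigma_\mp^{-1}+\Sigma_\mp^{-1/2}L_\pm L_\pm^\top\Sigma_\mp^{-1/2}$. Its largest eigenvalue thus lies between $\mu_1(G^A_\pm)-1$ and $\mu_1(G^A_\pm)$. By Proposition 3.1(i),

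$$
M_1^{-2}\{\mu_1(G^A_\pm)-1\}\le D_\pm\le M_1^2\mu_1(G^A_\pm). \tag{A.6}
$$

Proposition 3.1(ii) and Lemma A.1 give $g(H^A)\ge cg_\kappa$. So every admissible window is flagged if $g_0$ is large enough.

For break $\kappa$, take the largest scale $h\le\ell_\kappa/220$ and the window whose middle block contains $t_\kappa$. This window is admissible and has length at most $\ell_\kappa/20$. It is either kept or meets a kept window that is no longer.

In both cases there is a kept window $W_\kappa$, of length at most $\ell_\kappa/20$, lying within distance $\ell_\kappa/10$ of $t_\kappa$. It is contained in $I_{\kappa-1}\cup I_\kappa$ and is not quiet. Hence it contains $t_\kappa-1$ and $t_\kappa$, and straddles no other break.

Every kept window straddles a break, and disjoint windows cannot straddle the same one. The kept windows are therefore exactly $W_1,\dots,W_m$. ∎

### A.4. Proof of Proposition 3.3

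We first bound the probability of one wrong label. A label is *wrong* if it is late with $t<t_\kappa$, or early with $t\ge t_\kappa$.

**Lemma A.3.** *Fix a window admissible for $\kappa$. Under $\Pr^*$, condition on any values of the four blocks $B_{j\pm3},B_{j\pm5}$ for which $\mathcal G$ holds. Each date in the core is then labelled wrongly with probability at most $p_\kappa$. Here $p_\kappa=C\pi_\kappa$ under A4 with (2.5), and $p_\kappa=Cg_\kappa^{-1/3}$ under A4\* with (2.6).*

*Proof.* The conditioning fixes $A$ and $\hat\Sigma_\pm$, and leaves the law of the core unchanged. In this proof $G_\pm$ and $\Delta$ refer to $H^A$. By Proposition 3.1(i),

$$
(2M_1)^{-1}\Sigma_\pm\preceq\hat\Sigma_\pm\preceq KM_1\Sigma_\pm, \tag{A.7}
$$

and each of $\hat\Sigma_\pm-K\mathbb I$ has rank at most $R$. Let $P$ project on the sum of their ranges. Then $\operatorname{rank}(P)\le2R$ and $\hat\Sigma_-^{-1}-\hat\Sigma_+^{-1}=P(\hat\Sigma_-^{-1}-\hat\Sigma_+^{-1})P$. Put

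$$
\xi_t=\|PAe_t\|,\qquad U_t=\|F_t\|^2+\xi_t^2,\qquad b=(2KM_1)^{-1}.
$$

For $t\ge t_\kappa$, we may replace $AX_t$ in $Q_t$ by $z=L_+F_t+PAe_t$. By (A.5) and (A.7),

$$
z^\top\hat\Sigma_-^{-1}z\ge\frac{\frac12F_t^\top(G_+-\mathbb I)F_t-\xi_t^2}{KM_1},\qquad z^\top\hat\Sigma_+^{-1}z\le4M_1U_t .
$$

Together with the symmetric argument, this gives

$$
\begin{aligned}
Q_t&\ge bF_t^\top G_+F_t-5M_1U_t&&(t\ge t_\kappa),\\
-Q_t&\ge bF_t^\top G_-F_t-5M_1U_t&&(t<t_\kappa).
\end{aligned} \tag{A.8}
$$

*Cutoff (2.5).* By symmetry assume $G=G_+$. The block determinant formula gives $\det\Sigma_+/\det\Sigma_-=\det H^A_{++}/\det H^A_{--}=e^\Delta$. For $i>R$ we have $\mu_i(\hat\Sigma_\pm)=K$ and $\mu_i(\Sigma_\pm)=1$. Applying (A.7) to the first $R$ eigenvalues yields $|\tau-K\Delta|\le C$.

Next, $\xi_t^2=\sum_{i\le2R}(v_i^\top e_t)^2$ for fixed vectors with $\|v_i\|\le1$. With $\theta_0=1/(2RM)$, convexity and A4 give $\mathbb E(e^{\theta_0\xi_t^2}\mid F_t)\le2$. So for every $W\succeq0$,

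$$
\mathbb Ee^{\theta_0U_t-F_t^\top WF_t}\le2M\int e^{-\|f\|^2/(2M)-f^\top Wf}\,df\le C\det(\mathbb I+W)^{-1/2}. \tag{A.9}
$$

Let $\theta=\theta_0/(5M_1)$. By A2, $\theta K\ge1/2$.

A wrong label at $t\ge t_\kappa$ implies

$$
5M_1U_t-bF_t^\top G_+F_t+K\Delta+C\ge0 .
$$

Multiply by $\theta/(1+\Delta)$, exponentiate, and apply Markov's inequality and (A.9). The probability is at most

$$
C\det\{\mathbb I+\theta bG_+/(1+\Delta)\}^{-1/2}\le C\pi(H^A).
$$

A wrong label at $t<t_\kappa$ implies

$$
5M_1U_t-bF_t^\top G_-F_t-K\Delta+C\ge0 .
$$

The same argument with multiplier $\theta$ bounds its probability by

$$
Ce^{-\Delta/2}(\det G_-)^{-1/2}=C(\det G_+)^{-1/2}\le C\pi(H^A).
$$

Finally, $\pi(H^A)\le C\pi_\kappa$ by Proposition 3.1(ii) and Lemma A.1.

*Cutoff (2.6).* By symmetry assume $D=D_+$ and $\tau=D^{1/3}$. Since $D\ge1$, (A.6) gives $D\ge cg(H^A)\ge cg_\kappa$. It also gives $\mu_1(G_+)\ge cD$.

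Under A4\*, $\mathbb EU_t\le C$, so the event $5M_1U_t>D^{1/3}$ has probability at most $CD^{-1/3}$. Outside this event, (A.8) rules out a wrong label at $t<t_\kappa$. A wrong label at $t\ge t_\kappa$ then forces $bF_t^\top G_+F_t\le2D^{1/3}$. This implies $|v^\top F_t|\le CD^{-1/3}$ for a leading unit eigenvector $v$ of $G_+$, which has probability at most $CD^{-1/3}$. ∎

**Proof of Proposition 3.3.** If some $g_\kappa<g_0$, both bounds are trivial for large $C$, by (2.4). So assume that every $g_\kappa\ge g_0$.

On the event of Proposition 3.2, $\tilde t_{\kappa+1}-\tilde t_\kappa$ lies between $0.9|I_\kappa|$ and $1.1|I_\kappa|$. The scale chosen for break $\kappa$ in Step III thus exists and satisfies

$$
\ell_\kappa/20<0.9\ell_\kappa/16<h\le1.1\ell_\kappa/8 .
$$

Hence $|\tilde t_\kappa-t_\kappa|<h$, and the core contains $t_\kappa-1$ and $t_\kappa$. All dates of the window are within $6h+\ell_\kappa/20<\ell_\kappa$ of $t_\kappa$. The chosen window is therefore admissible for $\kappa$.

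An admissible window has $\ell_\kappa/440<h\le\ell_\kappa/4$. This leaves at most seven scales and three positions per scale. It suffices to bound the probability that the search fails in each of these at most 21 nonrandom windows.

If the search returns $t_\kappa+k$ with $k\ge1$, at least half of the labels at $t_\kappa,\dots,t_\kappa+k-1$ are wrong. Under the conditioning of Lemma A.3, the indicator of a wrong label in regime $\kappa$ is a fixed function of $(F_t,e_t)$. By A3 and (F2) with $x=1/3$, the probability that such a $k$ exists is at most $3p_\kappa$. Reversing time gives the same bound for dates before $t_\kappa$.

By (A.4), the search fails in a given admissible window with probability at most $6p_\kappa+6\epsilon+4\beta$. Summing over windows and breaks, and using $m\le T/h_0$, proves (i) and (ii).

Without A3, suppose that at least half of the first $k$ labels on one side are wrong, where $2^{i-1}<k\le2^i$. Then at least $2^i/4$ labels are wrong among the first $2^i$ dates on that side, counting only dates in the core. By Markov's inequality this has probability at most $4p_\kappa$. There are at most $C\ln T$ values of $i$. ∎

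### A.5. Proof of Proposition 3.4

The next lemma turns a bound on divergences into a lower bound of the correct order for a small error probability.

**Lemma A.4.** *Let $H\succeq\mathbb I$, and let $\{\mathsf P_f:f\in\mathbb R^{2R}\}$ be a Markov kernel. For $v_\pm\in\mathbb R^R$, put*

$$
f_-=\begin{pmatrix}v_-\\0\end{pmatrix},\qquad f_+=\begin{pmatrix}0\\v_+\end{pmatrix},\qquad u=f_+-f_-,\qquad q=u^\top Hu .
$$

*Suppose that the divergence between $\mathsf P_{f_+}$ and $\mathsf P_{f_-}$, in either order, is always at most $q+2q^2/(1+\Delta)$. Let $\bar{\mathsf P}_\pm$ be the mixture of $\mathsf P_{f_\pm}$ over $v_\pm\sim N(0,\mathbb I)$. Then every event $\mathcal E$ satisfies*

$$
\bar{\mathsf P}_+(\mathcal E^c)+\bar{\mathsf P}_-(\mathcal E)\ge c\,\pi(H).
$$

*Proof.* By symmetry assume $G=G_+$. Let $x=1+\zeta\Delta$, where $\zeta\in(0,1]$ is chosen below. Define two laws for $(v_-,v_+)$.

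- Under $\nu_0$, $u\sim N(0,H^{-1})$. Thus $v_\pm\sim N(0,G_\pm^{-1})$.
- Under $\nu_1$, $v_+\sim N(0,(\mathbb I+G_+/x)^{-1})$, and $v_-$ has the same conditional law given $v_+$ as under $\nu_0$.

The eigenvalues $r_i$ of $G_+(\mathbb I+G_+/x)^{-1}$ lie in $[1/2,x]$. Hence

$$
\mathrm{KL}(\nu_1\|\nu_0)=\tfrac12\sum_i(r_i-1-\ln r_i)\le Rx/2 .
$$

Under $\nu_1$, $q$ is the sum of $v_+^\top G_+v_+$ and an independent $\chi^2_R$ variable. It is therefore stochastically smaller than $x\chi^2_{2R}$.

Put $\tilde{\mathsf P}_+=\int\mathsf P_{f_+}d\nu_1$ and $\tilde{\mathsf P}_-=\int\mathsf P_{f_-}d\nu_0$. The chain rule, the data processing inequality and $x\le1+\Delta$ give

$$
\mathrm{KL}(\tilde{\mathsf P}_+\|\tilde{\mathsf P}_-)\le Rx/2+\mathbb E_{\nu_1}\{q+2q^2/(1+\Delta)\}\le C_2x,
$$

where $C_2\ge1$ depends only on $R$. Choose $\zeta=1/(8C_2)$. Comparing Gaussian densities, and using $x\ge\zeta(1+\Delta)$, gives

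$$
\tilde{\mathsf P}_+\le\zeta^{-R/2}\pi(H)^{-1}\bar{\mathsf P}_+,\qquad\tilde{\mathsf P}_-\le(\det G_-)^{1/2}\bar{\mathsf P}_- .
$$

If $\tilde{\mathsf P}_+(\mathcal E)\le1/2$, the first inequality gives $\bar{\mathsf P}_+(\mathcal E^c)\ge c\pi(H)$.

Otherwise, data processing gives $C_2x\ge-\frac12\ln\tilde{\mathsf P}_-(\mathcal E)-\ln2$, so $\tilde{\mathsf P}_-(\mathcal E)\ge ce^{-\Delta/4}$. By the second inequality and (2.4),

$$
\bar{\mathsf P}_-(\mathcal E)\ge ce^{-\Delta/4}(\det G_-)^{-1/2}=ce^{\Delta/4}(\det G_+)^{-1/2}\ge c\pi(H).\qquad\blacksquare
$$

**Proof of Proposition 3.4.** Let $\mathcal K$ be the set of odd breaks or the set of even breaks, whichever carries at least half of the sum in the bound being proved. For $\kappa\in\mathcal K$, draw $t'_\kappa$ independently and uniformly from $\{t_\kappa,t_\kappa+1\}$. Leave the other dates fixed.

The sets $I_{\kappa-1}\cup I_\kappa$, $\kappa\in\mathcal K$, are disjoint. Under the priors used below they give independent experiments. The Bayes probability of finding all dates is thus at most

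$$
\prod_{\kappa\in\mathcal K}(1-\omega_\kappa/2)\le\exp\Big(-\frac12\sum_{\kappa\in\mathcal K}\omega_\kappa\Big), \tag{A.10}
$$

where $\omega_\kappa$ is the smallest sum of the two error probabilities in deciding which regime generated $X_{t_\kappa}$.

(i) Fix the loadings at their reference values. Only $X_{t_\kappa}$ is informative, and we take $\mathsf P_f=N(\bar\Lambda_\kappa f,\mathbb I)$. The divergence is $u^\top\Gamma_\kappa u/2$. Lemma A.4 with $H=\mathbb I+\Gamma_\kappa$ gives $\omega_\kappa\ge c\pi(\mathbb I+\Gamma_\kappa)$, and (i) follows.

(ii) If $N\le\ell_{\min}$, then $\mathbb I+\Gamma_\kappa\preceq2H_\kappa\preceq2H^*_\kappa$, and (ii) follows from (i) and Lemma A.1. So assume $N>\ell_{\min}$.

*The prior.* For $\kappa\in\mathcal K$, draw the rows of $\bar\Lambda'_\kappa$ independently from $N(0,\Gamma_\kappa/N)$. For a regime $k$ that belongs to no such pair, draw the rows of $\Lambda'_k$ from $N(0,\Lambda_k^\top\Lambda_k/N)$. All draws are independent. For $\kappa\notin\mathcal K$, the rows of $\bar\Lambda'_\kappa$ are then independent $N(0,\Gamma^\circ_\kappa/N)$.

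We have $N\eta_\kappa^2\ge\min(N,\ell_\kappa)/8\ge(C_0/8)\ln T$. By (F1), for large $C_0$, (3.1) fails with probability at most $2T^{-2}$ for each $\kappa$. The prior therefore puts mass at most $2/T$ outside $\mathcal N$.

*The experiment at one break.* Fix $\kappa\in\mathcal K$, and write $\Gamma=\Gamma_\kappa$ and $\ell=\ell_\kappa$. Reveal all factors in $I_{\kappa-1}\cup I_\kappa$ except $F_{t_\kappa}$. This can only lower $\omega_\kappa$. Put

$$
\Xi=N\operatorname{diag}\Big(\sum_{t\in I_{\kappa-1}}F_tF_t^\top,\sum_{t\in I_\kappa\setminus\{t_\kappa\}}F_tF_t^\top\Big)^{-1}.
$$

By (F1), the event $\Xi_\kappa/2\preceq\Xi\preceq2\Xi_\kappa$ has probability at least $1/2$. It is independent of $t_\kappa'$. Condition on revealed factors in this event.

Let $\mathsf P_f$ be the joint law of $X_{t_\kappa}=\bar\Lambda'_\kappa f+e_{t_\kappa}$ and the other observations in the two regimes. The law of those other observations does not depend on $f$. Given them, Gaussian linear regression shows that the rows of $\bar\Lambda'_\kappa$ are independent and normal, with covariance

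$$
V=N^{-1}\{\Gamma-\Gamma(\Gamma+\Xi)^{-1}\Gamma\}=N^{-1}\Xi(\Gamma+\Xi)^{-1}\Gamma .
$$

The posterior mean $\hat\Lambda$ satisfies $\mathbb E\hat\Lambda^\top\hat\Lambda=\Gamma(\Gamma+\Xi)^{-1}\Gamma$. The conditional law of $X_{t_\kappa}$ is $N(\hat\Lambda f,(1+f^\top Vf)\mathbb I_N)$.

*The divergence.* Use the notation of Lemma A.4 with $H=H^*_\kappa$. Put $y=(\Gamma+\Xi)^{-1}\Gamma u$ and

$$
s^2=\mathbb E\|\hat\Lambda u\|^2=y^\top(\Gamma+\Xi)y .
$$

Since $\Xi\succeq\Xi_\kappa/2$, we have $s^2\le2q$. The two conditional variances differ by

$$
\sigma=f_+^\top Vf_+-f_-^\top Vf_-=(f_++f_-)^\top Vu=N^{-1}(f_++f_-)^\top\Xi y .
$$

Now $\|f_++f_-\|^2=\|u\|^2\le q$ and $\|\Xi y\|^2\le\|\Xi\|s^2\le4Nq/\ell$. Hence $N\sigma^2\le4q^2/\ell$.

Both variances are at least one, and $r-1-\ln r\le(r-1)^2/r$ for $r>0$. The divergence in either order is therefore at most

$$
s^2/2+N\sigma^2/2\le q+2q^2/\ell .
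$$

If $1+\Delta\le\ell$, Lemma A.4 gives $\omega_\kappa\ge c\pi(H_\kappa^*)$. Otherwise (2.4) gives $\pi(H^*_\kappa)\le Ce^{-\ell/4}\le CT^{-2}$. In both cases $\omega_\kappa\ge c\pi(H_\kappa^*)-CT^{-2}$. Substituting in (A.10) and adding the prior mass outside $\mathcal N$ proves (ii). ∎

### A.6. Proof of Proposition 3.5

By A5 and Lemma A.1, $\pi_\kappa\le C\pi(H^*_\kappa)$. The lower bound follows from Proposition 3.4(ii).

For the upper bound, the Gaussian model has $\beta=0$ and satisfies A3, and it satisfies A4 with $M=5$. By (F1), it satisfies A1 with $M=5$ and $\epsilon\le4e^{-h_0/32}$ whenever $h_0\ge16R$. Take $h_0=16R+\lceil64\ln T\rceil$ and $K=50\cdot5^4R$. Then $\rho\le C/T$, and A2 holds throughout $\mathcal N$ if $C_0$ is large enough. Proposition 3.3(i) and Lemma A.2 bound the error probability by $C\Pi+C/T$, uniformly over $\mathcal N$. ∎
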